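\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}

\title{How much can a Szeg\H{o} weight improve\\ the Chebyshev point process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the expected logarithmic energy of the determinantal point process given by the first $n$ orthogonal polynomials of a fixed measure on $[-1,1]$ with that of the Chebyshev process. For a nondecreasing $g\geq0$, we prove that some measure in the Szeg\H{o} class lowers the energy by at least $g(n)$ for all large $n$ if and only if $\sum g(n)/n^2<\infty$. Necessity follows from a lower bound in terms of Verblunsky coefficients. For sufficiency we multiply the Chebyshev weight by a factor that lies between two positive constants and has a single discontinuity. The discontinuity is needed: every nonconstant positive continuous factor raises the energy for infinitely many $n$.
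\end{abstract}

\section{Introduction}
Let $\sigma$ be a probability measure on $[-1,1]$ with infinite support and let $n\geq2$. The polynomials of degree less than $n$, seen as a subspace of $L^2(\sigma)$, define a determinantal point process (DPP) of $n$ points, whose density with respect to $\sigma^{\otimes n}$ is proportional to $\prod_{i<j}(x_i-x_j)^2$, see \cite{HKPV}. We study its expected logarithmic energy
\[
\E(\sigma,n)=\mathbb E_\sigma\sum_{i\neq j}\log\frac1{|x_i-x_j|},
\]
which is always finite. Multiplying $\sigma$ by a constant does not change the process, so we will not always normalize.

DPPs are a standard source of configurations with small energy, see \cite{AZ,BMO} for spheres. On the interval the minimal energy is known to all orders \cite{Br}, and Beltr\'an, Delgado, Fern\'andez and S\'anchez--Lara \cite{BDFS} compared it with the energy of the Gegenbauer measures $d\sigma_\lambda\propto(1-x^2)^{\lambda-1/2}dx$. They found that for each fixed $\lambda>-1/2$,
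\begin{equation}\label{eq:BDFS}
\E(\sigma_\lambda,n)=n^2\log2-n\log n+(1-\gamma-2\log2)n+o(n),
\end{equation}
where $\gamma$ is Euler's constant. This is $(1-\gamma)n+o(n)$ above the minimum. They asked for the best measure and conjectured that it is a Gegenbauer one. In a related direction, Borodin and Serfaty \cite{BS} showed that the sine process minimizes the renormalized energy among DPPs on the line with translation invariant kernel. Both results concern the term of order $n$.

If $\sigma$ may depend on $n$ the question degenerates, since by concentrating $\sigma$ near the $n$ Fekete points one gets arbitrarily close to the minimal energy. We therefore keep $\sigma$ fixed, as in \eqref{eq:BDFS}. Our reference is the Chebyshev measure $d\mu=d\sigma_0=dx/(\pi\sqrt{1-x^2})$, and we write
\[
\delta_n(\sigma)=\E(\sigma,n)-\E(\mu,n).
\]
Recall that $d\sigma=w\,d\mu+d\sigma_{\rm sing}$ is in the \emph{Szeg\H{o} class} if $S(\sigma)=-\int\log w\,d\mu<\infty$. All Gegenbauer and Jacobi measures are in this class. We answer two questions:
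\begin{enumerate}
\item[I)] How much energy can a measure in the Szeg\H{o} class save, for all large $n$?
\item[II)] Can a positive continuous density $w$ save any energy for all large $n$?
\end{enumerate}

Our first result is a lower bound which needs no regularity. Lift $\sigma$ to an even probability measure on the unit circle through $x=\cos\theta$, let $\alpha_0,\alpha_1,\ldots\in(-1,1)$ be its Verblunsky coefficients \cite{Si}, and put
\[
\beta_k=-\log(1-\alpha_{k-1}^2),\qquad R_n=\sum_{k\geq1}\min\Big(k,\frac{n^2}k\Big)\beta_k .
\]

\begin{thm}\label{th:lower}
There is an absolute constant $C$ such that, for every probability measure $\sigma$ on $[-1,1]$ with infinite support and every $n\geq2$,
\[
\delta_n(\sigma)\geq-C\big(R_n+\sqrt{R_n}\big).
\]
If $\sigma$ is in the Szeg\H{o} class, then
\[
\sum_{n\geq2}\frac{\max(0,-\delta_n(\sigma))}{n^2}\leq C\big(S(\sigma)+\sqrt{S(\sigma)}\big).
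\]
\end{thm}

Our main result says that, for nondecreasing gains, the convergence of this series is the only obstruction. This answers item I).

\begin{thm}\label{th:sharp}
Let $g:\mathbb N\to[0,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] Some $\sigma$ in the Szeg\H{o} class satisfies $\delta_n(\sigma)\leq-g(n)$ for all large $n$.
\item[(b)] The same holds for some $d\sigma=w\,d\mu$, where $w$ lies between two positive constants and is continuous on $[-1,1)$.
\item[(c)] $\sum_n g(n)/n^2<\infty$.
\end{enumerate}
\end{thm}

The answer to item II) is negative. We denote by $T_k$ the Chebyshev polynomials.

\begin{thm}\label{th:cont}
Let $d\sigma=e^f d\mu$ with $f$ real and continuous on $[-1,1]$, and let $f_k=2\int fT_k\,d\mu$. Then
\[
\limsup_{n\to\infty}\delta_n(\sigma)\geq\frac18\sum_{k\geq1}kf_k^2,
\]
whether or not the series converges. If it converges, $\limsup$ can be replaced by $\liminf$.
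\end{thm}

Thus, among positive continuous densities, the Chebyshev measure is the unique minimizer of $\limsup\delta_n$. The series is the one in the strong Szeg\H{o} theorem \cite[Ch.~6]{Si}. When it diverges, $\liminf\delta_n$ can be $-\infty$, see Remark \ref{rem:liminf}. For the processes of \cite{BDFS} we obtain the following. Its first claim is a routine consequence of Selberg's integral.

\begin{cor}\label{cor:geg}
For fixed $\lambda>-1/2$ we have $\delta_n(\sigma_\lambda)=\lambda^2\log n+O(1)$. If $a>1$, there is a measure $\sigma$ of the form given in Theorem \ref{th:sharp}(b) such that, for every fixed $\lambda$,
\[
\E(\sigma,n)\leq \E(\sigma_\lambda,n)-\frac n{(\log n)^a}\quad\text{for all large $n$}.
\]
If $a=1$, no measure in the Szeg\H{o} class has this property for any $\lambda$.
\end{cor}

Theorems \ref{th:sharp} and \ref{th:cont} are governed by one constant, which appears with opposite signs. A small oscillation of the weight lowers the energy when it resonates with the spacing of the points, and raises it for larger $n$. On average over $n$ there is a net loss, proportional to $2-\pi^2/6>0$. An array of narrow peaks excites all the multiples of one frequency, and the regularized sum of their contributions is $-\frac12(2-\pi^2/6)<0$.

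Several of our tools are classical. The expansion of the logarithm in Fej\'er kernels is the usual treatment of convex coefficients \cite[Ch.~V]{Zy}. Variances are expressed through recurrence coefficients as in \cite{BD}, and periodic weights are split into blocks as for sieved polynomials \cite{GVA}. The quadratic form \eqref{eq:BXX} can also be read off from the covariances computed in \cite[Cor.~4.2]{ASS}.

\section{First formulas}\label{sec:first}
Throughout, $N=2n-1$, $x=\cos\theta$ and $y=\cos\phi$. Integrals over $\T=\R/2\pi\Z$ and lengths $|I|$ of arcs refer to the Haar probability measure. We identify $L^2(\mu)$ with the even functions in $L^2(\T)$, with orthonormal basis $e_0=1$, $e_j=\sqrt2T_j$. Let $P$ be the orthogonal projection of $L^2(\T)$ onto the span of $e^{\ii k\theta}$, $|k|<n$, let $P^\perp=1-P$, and let $J$ be the reflection $\theta\mapsto-\theta$. If an operator $A$ commutes with $J$, then $A_e$ is its restriction to $L^2(\mu)$. Functions act by multiplication, operators are identified with their kernels, and $\|A\|$ is the Hilbert--Schmidt norm. The constant $C$ may change from line to line. It is absolute in Sections \ref{sec:first} and \ref{sec:lower}.

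We use the following facts, see \cite[Sec.~1.5, 1.7, 2.3 and 13.1]{Si}.
\begin{enumerate}
\item[(F1)] The $p\times p$ Toeplitz determinant of the lifted measure is $\CD_p=\exp(-\sum_{k<p}(p-k)\beta_k)$, and $\sum_k\beta_k=S(\sigma)$. Hence $\CD_p(v)\geq\exp(p\int\log v)$ for every positive continuous weight $v$.
\item[(F2)] Replacing $\alpha_k$ by $0$ for $k\geq p$ gives a measure with a positive continuous density with respect to $\mu$, and with the same moments as $\sigma$ up to order $p$.
\item[(F3)] If $\omega_j$ is $4^j$ times the squared norm of the monic orthogonal polynomial of degree $j\geq1$ of $\sigma$, then $\omega_j=2(1+\alpha_{2j-1})\exp(-\sum_{k<2j}\beta_k)$.
\end{enumerate}

Let $F_r(t)=\sum_{|m|<r}(1-|m|/r)e^{\ii mt}\geq0$ be the Fej\'er kernel. For an integer $M\geq1$ put
\[
\ell_M=\sum_{r>M}\frac{F_r}{r^2-1},\qquad \chi_m=\Big(1-\frac mM\Big)_+\Big(1-\frac m{M+1}\Big)_+ .
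\]
A telescoping sum gives $\widehat{\ell_M}(\pm m)=(1-\chi_m)/(2m)$ for $m\geq1$. In particular $\ell_1(t)=\frac34-\log|2\sin(t/2)|$ for $t\neq0$. Moreover,
\begin{equation}\label{eq:ell}
\|\ell_M\|_1\leq\frac1M,\qquad \|\ell_M\|_2^2\leq\frac CM,\qquad \int_{-\pi}^\pi|t|\,\ell_M(t)\,dt\leq\frac{C\log 2M}{M^2}.
\end{equation}
The kernels
\[
\kappa_r(x,y)=\frac{F_r(\theta-\phi)+F_r(\theta+\phi)}2=1+2\sum_{1\leq m<r}\Big(1-\frac mr\Big)T_m(x)T_m(y)
\]
are nonnegative and have $\mu$--integral $1$ in each variable. Put
\[
\Delta_r=\mathbb E_\sigma\sum_{i\neq j}\kappa_r(x_i,x_j)-\mathbb E_\mu\sum_{i\neq j}\kappa_r(x_i,x_j).
\]
Up to an additive constant, $-\log|x-y|$ equals $\ell_1(\theta-\phi)+\ell_1(\theta+\phi)$. By monotone convergence, $\delta_n=\sum_{r\geq2}2\Delta_r/(r^2-1)$.

We first deal with the terms $r\leq M$. Write $\tau(h)=\mathbb E_\sigma\sum h(x_i)-\mathbb E_\mu\sum h(x_i)$, and
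\[
\zeta=\sum_{1\leq m<M}\frac{\chi_{2m}-\chi_m}{m}\,T_{2m},\qquad \Lambda=\sum_{k=n}^{3n}\beta_k .
\]

\begin{lem}\label{lem:low}
For $1\leq M\leq n/2$,
\begin{equation}\label{eq:split}
\delta_n=\sum_{1\leq m<M}\frac{2\chi_m}m\tau(T_m)^2+\tau(\zeta)+\CV+\sum_{r>M}\frac{2\Delta_r}{r^2-1},
\end{equation}
where $|\CV|\leq 2M$ and $\CV\geq-C(M\Lambda+\sqrt{M\Lambda})$.
\end{lem}
\begin{proof}
Let $t_m$ and $V_m$ be the mean and the variance of $\sum T_m(x_i)$. Then
\[
\mathbb E\sum_{i\neq j}T_m(x_i)T_m(x_j)=t_m^2+V_m-\frac n2-\frac{t_{2m}}2,\qquad V_m=\sum_{j<n\leq i}\langle T_mp_j,p_i\rangle_\sigma^2,
\]
where $p_j$ are the orthonormal polynomials. For $\mu$ the first intensity is $P_e(x,x)=n+\sum_{j=1}^{n-1}T_{2j}(x)$. So for $\mu$ and $m<n$ we have $t_m=1/2$ if $m$ is even, $t_m=0$ if $m$ is odd, and $V_m=m/4$. Subtracting, and adding up with weights $2\chi_m/m$, we get \eqref{eq:split} with
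\[
\CV=\sum_{1\leq m<M}\frac{2\chi_m}m\Big(V_m-\frac m4\Big).
\]
Only $j\geq n-m$ contribute to $V_m$, so $0\leq V_m\leq m$ and $|\CV|\leq2M$. Keeping the terms $i=j+m$ and comparing leading coefficients,
\[
4V_m-m\geq\sum_{j=n-m}^{n-1}\Big(\frac{\omega_{j+m}}{\omega_j}-1\Big)\geq\sum_{j=n-m}^{n-1}\log\frac{\omega_{j+m}}{\omega_j}.
\]
Now use (F3) and $|\log(1+\alpha_{k-1})|\leq\beta_k+\sqrt{\beta_k}$. The $2m$ indices $2j$, $2j+2m$ are distinct and lie in $[n,3n]$, so the last sum is at least $-(m+1)\Lambda-\sqrt{2m\Lambda}$. Summing over $m$ gives the lower bound.
\end{proof}

The part of $\Delta_r$ which is linear in the kernel is described by the symmetric operator $H_r$ on $L^2(\mu)$ given by
\[
H_rh(x)=\int\kappa_r(x,y)\big(P_e(y,y)h(x)-P_e(x,y)h(y)\big)\,d\mu(y).
\]
Indeed, for a kernel $B$ of finite rank,
\begin{equation}\label{eq:H}
\iint\kappa_r(x,y)\big(B(x,x)P_e(y,y)-B(x,y)P_e(y,x)\big)\,d\mu(x)\,d\mu(y)=\Tr(BH_r).
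\end{equation}

\begin{lem}\label{lem:H}
We have $\|H_r\|_\op\leq4n$ and $\|\zeta\|_\infty\leq2$. For $i<n\leq j$ we have $|\langle H_re_i,e_j\rangle|\leq C$ and $|\langle\zeta e_i,e_j\rangle|\leq C/M$, and both vanish if $j\geq3n$. Finally,
\[
\|P_eH_rP_e^\perp\|\leq C\min(r,n),\qquad\|P_e\zeta P_e^\perp\|\leq C.
\]
\end{lem}
\begin{proof}
The first bound is Schur's test, as $|P_e(x,y)|\leq2n$. The claims on $\zeta$ hold because its coefficients are at most $2/M$ in modulus and its degree is less than $2M\leq n$. Next,
\[
H_r=n+\sum_{l=1}^{n-1}\Big(1-\frac{2l}r\Big)_+T_{2l}-P_e-2\sum_{1\leq m<r}\Big(1-\frac mr\Big)T_mP_eT_m .
\]
For $i<n\leq j$, the $(i,j)$ entry of $T_{2l}$ vanishes unless $2l=j\pm i$. That of $T_mP_eT_m$ vanishes unless $2m=j\pm i$ and $j<3n$. So these entries of $H_r$ are bounded, and they vanish unless $j<3n$ and $j-i<2r$. At most $C\min(r,n)^2$ of them are nonzero.
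\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}
The quantity $\Delta_r$ depends only on the moments of $\sigma$ up to order $2n+r$. We may thus compute it with the measure $w\,d\mu$ given by (F2) for $p=2n+r$. Let $\Pi$ be the orthogonal projection of $L^2(\T)$ onto $\sqrt w\operatorname{Ran}P$. The DPP of $w\,d\mu$ has kernel $\Pi_e$ with respect to $\mu$. Put $D=D_r=\Pi_e-P_e$.

\begin{lem}\label{lem:D}
$\|D_r\|^2\leq2\sum_{k\leq2n+r}\min(k,N)\beta_k$.
\end{lem}
\begin{proof}
On $\operatorname{Ran}P$ we have $P\Pi P=(P\sqrt wP)(PwP)^{-1}(P\sqrt wP)$. By (F1),
\[
\det(P\Pi P)=\frac{\CD_N(\sqrt w)^2}{\CD_N(w)}\geq\frac{\exp(N\int\log w)}{\CD_N(w)}=\exp\Big(-\sum_{k\leq2n+r}\min(k,N)\beta_k\Big).
\]
It remains to note that $\|D\|^2\leq\|\Pi-P\|^2=2\Tr(P-P\Pi P)\leq-2\log\det(P\Pi P)$.
\end{proof}

Since $\Pi_e$ and $P_e$ are projections, $P_eDP_e=-P_eD^2P_e$ and $P_e^\perp DP_e^\perp=P_e^\perp D^2P_e^\perp$. Hence, for every bounded symmetric operator $A$,
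\begin{equation}\label{eq:trace}
|\Tr(DA)|,\ |\Tr(DP_eA)|\ \leq\ \|A\|_\op\|D\|^2+2\|P_eAP_e^\perp\|\,\|D\|.
\end{equation}

\begin{lem}\label{lem:Delta}
$\Delta_r\geq-Cn(\|D_r\|^2+\|D_r\|)$.
\end{lem}
\begin{proof}
In the exterior square of $L^2(\mu)$ consider $a=\Pi_e(x,\cdot)\wedge\Pi_e(y,\cdot)$ and $b=P_e(x,\cdot)\wedge P_e(y,\cdot)$. The second intensities of the two processes at $(x,y)$ are $|a|^2$ and $|b|^2$, and $|a|^2-|b|^2\geq2(\langle a,b\rangle-|b|^2)$. Here $\langle a,b\rangle$ is the $2\times2$ determinant, at the points $x,y$, of the kernel $\Pi_eP_e=P_e+B$ with $B=DP_e$. We integrate against $\kappa_r\geq0$ and use \eqref{eq:H}:
\[
\Delta_r\geq4\Tr(DP_eH_r)+2\iint\kappa_r(x,y)\big(B(x,x)B(y,y)-B(x,y)B(y,x)\big)\,d\mu(x)\,d\mu(y).
\]
We have $|B(x,y)|\leq\sqrt{2n}\,\|D(x,\cdot)\|_2$, so the last term is at least $-8n\|D\|^2$ by Schur's test. The trace is bounded by \eqref{eq:trace} and Lemma \ref{lem:H}.
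\end{proof}

Take $M=\lfloor n/2\rfloor$ in \eqref{eq:split}. The first sum is nonnegative. Since $M\Lambda\leq CR_n$, we have $\CV\geq-C(R_n+\sqrt{R_n})$. The term $\tau(\zeta)$ depends only on the moments up to order $3n$, so it equals $\Tr(D_n\zeta)$. It satisfies the same bound by \eqref{eq:trace} and Lemmas \ref{lem:H} and \ref{lem:D}. For the last sum, Lemma \ref{lem:D} gives
\[
\sum_{r>M}\frac n{r^2}\|D_r\|^2\leq C\sum_k\min(k,n)\min\Big(1,\frac nk\Big)\beta_k=CR_n .
\]
By Cauchy--Schwarz, $\sum_{r>M}nr^{-2}\|D_r\|\leq C\sqrt{R_n}$, and Lemma \ref{lem:Delta} finishes the proof of the first claim.

For each $k$ we have $\sum_n n^{-2}\min(k,n^2/k)\leq2$. Therefore $\sum_nR_n/n^2\leq2S(\sigma)$ by (F1), and the second claim follows from Cauchy--Schwarz.\qed

\section{Formulas for bounded weights}
Call a positive function $w$ on $\T$ \emph{admissible} if $w$ and $1/w$ are bounded and measurable. From now on constants may depend on these two bounds. Put
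\[
K_w=(PwP)^{-1}Pw,\qquad Y=Y_w=K_w-P=(PwP)^{-1}PwP^\perp,
\]
with the inverse taken on $\operatorname{Ran}P$. Thus $K_w$ is the projection onto $\operatorname{Ran}P$ that is orthogonal in $L^2(w)$. Since $K_w(\cdot,\phi)=w(\phi)(PwP)^{-1}P(\cdot,\phi)$, we have
\begin{equation}\label{eq:Ybounds}
\|Y\|_\op\leq C,\qquad\|Y\|\leq\sup_\phi\|Y(\cdot,\phi)\|_2\leq C\sqrt n,\qquad|Y(\theta,\phi)|\leq Cn.
\end{equation}

We say that $A$ is \emph{off--diagonal} if $A=PAP^\perp$. Its matrix $(A_{ij})$ in the exponential basis then has rows $|i|<n$ and columns $|j|\geq n$. For such operators define
\[
\wt A=A+AJ,\qquad\|A\|_*^2=\sum_{i,j}\frac n{|j|}|A_{ij}|^2\leq\|A\|^2,
\]
and the symmetric bilinear forms
\begin{align}
\CB_M(A,B)&=\iint\ell_M(\theta-\phi)\big(A(\theta,\theta)B(\phi,\phi)-A(\theta,\phi)B(\phi,\theta)\big)\,d\theta\,d\phi\label{eq:Bint}\\
&=\sum_{j-i=i'-j'}A_{ij}B_{i'j'}\big(\widehat{\ell_M}(j-i)-\widehat{\ell_M}(j-i')\big).\label{eq:Bsum}
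\end{align}
We write $\CB=\CB_1$. Note that $\|GA\|_*\leq\|G\|_\op\|A\|_*$ for every operator $G$ on $\operatorname{Ran}P$, because $G$ acts column by column.

\begin{lem}\label{lem:B}
Let $A,B$ be off--diagonal and $M\geq1$.
\begin{enumerate}
\item[(i)] $|\CB_M(A,B)|\leq C\|A\|_*\|B\|_*$ and $\sum_{m\geq1}|\Tr(AT_m)|^2/m\leq C\|A\|_*^2$.
\item[(ii)] Both $|\CB(A,A)-\CB_M(A,A)|$ and $\sum_{1\leq m<M}|\Tr(AT_m)|^2/m$ are at most $CM\|A\|_\op^2$.
\item[(iii)] If $B$ has at most $d$ nonzero rows, then $|\CB_M(A,B)|\leq C\sqrt{dn}\,\|A\|\,\|B\|/M$.
\end{enumerate}
\end{lem}
\begin{proof}
For $k\geq1$, formula \eqref{eq:Bsum} pairs the diagonal $j-i=\pm k$ of $A$ with the opposite diagonal of $B$. Each has $\min(k,N)$ entries, with $|j|,|j'|\asymp\max(n,k)$. They can be numbered so that
\begin{equation}\label{eq:hilbert}
|j-i'|=|N-k|+1+a+b,\qquad0\leq a,b<\min(k,N).
\end{equation}
By Hilbert's inequality and the trivial bound, the matrix $(1/|j-i'|)$ has norm at most $\min(\pi,N/(|N-k|+1))\leq C\min(1,n/k)$. The constant matrix $(1/k)$ of the same size also has norm at most $C\min(1,n/k)$. This proves (i).

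The quantities in (ii) involve only the $2M$ columns with $|j|<n+M$, so (ii) follows from (i) after deleting the other columns. In (iii), each diagonal of $B$ has at most $d$ nonzero entries, and $|\widehat{\ell_M}|\leq1/M$.
\end{proof}

\begin{prop}\label{prop:exact}
Let $d\sigma=w\,d\mu$ with $w$ even and admissible, let $1\leq M\leq n/2$, and put $H=\zeta+\sum_{r>M}4H_r/(r^2-1)$. Then
\begin{equation}\label{eq:exact}
\delta_n=\sum_{1\leq m<M}\frac{\chi_m}{2m}\big(\Tr\wt YT_m\big)^2+\frac12\CB_M(\wt Y,\wt Y)+\Tr(Y_eH)+\CV .
\end{equation}
If $A$ is off--diagonal and commutes with $J$, then $|\Tr(A_eH)|\leq C\log(n/M)\|A\|$. If moreover $A$ has at most $d$ nonzero rows, then $|\Tr(A_eH)|\leq C\sqrt{dn}\,\|A\|/M$.
\end{prop}
\begin{proof}
The kernel of $P_e+Y_e$ is $\sum_{j<n}p_j(x)p_j(y)w(y)$, which is a correlation kernel of the DPP with respect to $\mu$. Also $Y_e(x,y)=\frac12\wt Y(\theta,\phi)$. Hence $\tau(h)=\Tr(Y_eh)=\frac12\Tr(\wt Yh)$. Expand the second intensity in powers of $Y_e$ in the last sum of \eqref{eq:split}. By \eqref{eq:H}, the linear part of $\Delta_r$ is $2\Tr(Y_eH_r)$. The quadratic parts add up to $\frac12\CB_M(\wt Y,\wt Y)$, since $\ell_M(\theta-\phi)$ and $\ell_M(\theta+\phi)$ contribute equally. This is \eqref{eq:exact}.

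By Lemma \ref{lem:H}, $\|P_eHP_e^\perp\|\leq C\log(n/M)$, and each row of $P_eHP_e^\perp$ has at most $2n$ nonzero entries, all $O(1/M)$. The two bounds follow.
\end{proof}

The remaining proofs use the function
\begin{equation}\label{eq:psi}
\psi(\xi)=\frac{\min(\xi,1)^2}\xi-\iint_{[0,\min(\xi,1)]^2}\frac{ds\,dt}{|1-\xi|+s+t},\qquad\xi>0,
\end{equation}
whose properties are collected in Lemma \ref{lem:psi}.

\section{Proof of Theorem \ref{th:sharp}}
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{th:lower}. To show that (c) implies (b), we first find a periodic weight which gains energy on average over $n$. We then place copies of it, with many different periods, on disjoint arcs.

\subsection{A periodic weight}
\begin{prop}\label{prop:periodic}
There are a smooth positive function $W$ on $\T$ and a continuous function $\Psi:(0,\infty)\to\R$ with
\[
|\Psi(x)|\leq C\min\big(x^2,\log(2+x)\big),\qquad\int_0^\infty\Psi(x)\frac{dx}{x^2}<0,
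\]
such that for $v(\theta)=W(L\theta)$, uniformly in $n$ and in the integer $L\geq1$,
\[
\CB(Y_v,Y_v)=L\,\Psi(N/L)+O(\log2L).
\]
\end{prop}
\begin{proof}
We take $W=1+c\sum_{k\in\Z}\varrho^{|k|}e^{\ii k\theta}$, where $c>0$ and $0<\varrho<1$ will be chosen at the end.

\emph{Step 1: blocks.} Relabel the frequencies of $\operatorname{Ran}P$ as $0,\ldots,N-1$. The matrix $Y_v$ splits according to residues modulo $L$. The class $\nu\in\{0,\ldots,L-1\}$ has $q_\nu=\lceil(N-\nu)/L\rceil$ rows. A block with $q$ rows is the matrix $Y^{(q)}$ of the weight $W$ and the frequencies $0,\ldots,q-1$. Let
\[
\Omega=\big(\varrho^{|a-b|}\big)_{0\leq a,b<q},\qquad z^{(q)}=c\,(I+c\Omega)^{-1}\big(\varrho^{a+1}\big)_{0\leq a<q}.
\]
From the definition of $Y$,
\[
Y^{(q)}_{aj}=z^{(q)}_a\varrho^{-j-1}\quad(j<0),\qquad Y^{(q)}_{aj}=z^{(q)}_{q-1-a}\varrho^{j-q}\quad(j\geq q).
\]
The vector $z^{(q)}$ is $\varrho$ times the first column of $(I+c^{-1}\Omega^{-1})^{-1}$. For $q\geq2$ the matrix $(1-\varrho^2)\Omega^{-1}$ is tridiagonal, with diagonal $(1,1+\varrho^2,\ldots,1+\varrho^2,1)$ and $-\varrho$ next to it. So for every $q\geq1$ the symmetric matrix $I+c^{-1}\Omega^{-1}$ has nonpositive entries off the diagonal and row sums at least $1$. Its inverse is therefore nonnegative with row sums at most $1$, and
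\begin{equation}\label{eq:stoch}
z^{(q)}_a\geq0,\qquad\sum_az^{(q)}_a\leq1 .
\end{equation}
By \eqref{eq:Bsum},
\[
\CB(Y,Y)=\sum_{m\geq1}\frac1m\sum_{i,i'}\big(Y_{i,i+m}Y_{i',i'-m}-Y_{i',i+m}Y_{i,i'-m}\big).
\]
Write $i=La+\nu$ and $i'=La'+\nu'$. The first product vanishes unless $m=lL$. The second vanishes unless $m=lL+\nu'-\nu$, and then it equals $Y^{(p)}_{a',a+l}Y^{(q)}_{a,a'-l}$ with $q=q_\nu$ and $p=q_{\nu'}$. As $|p-q|\leq1$, this is zero unless $l\geq1$, $a+l\geq p$ and $a'<l$. Therefore
\begin{equation}\label{eq:bloch}
\CB(Y_v,Y_v)=\frac1L\sum_{l\geq1}\sum_{\nu,\nu'}\Big(\frac{t_l(q_\nu)t_l(q_{\nu'})}l-\frac{b_l(q_\nu,q_{\nu'})}{l+(\nu'-\nu)/L}\Big),
\end{equation}
where
\begin{align*}
t_l(q)&=\sum_{0\leq a<\min(l,q)}z_a^{(q)}\varrho^{l-1-a},\\
b_l(q,p)&=\sum_{0\leq a'<\min(l,p)}z^{(p)}_{p-1-a'}\varrho^{l-1-a'}\sum_{(p-l)_+\leq a<q}z^{(q)}_a\varrho^{a+l-p}.
\end{align*}
Both lie in $[0,1]$ by \eqref{eq:stoch}. If $l\geq\max(p,q)$, put $\pi_q=\sum_az_a^{(q)}\varrho^a\leq1$. Then
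\begin{equation}\label{eq:tail}
b_l(q,p)=\varrho^{2l-2p}\pi_p\pi_q,\qquad t_l(q)=\varrho^{l-q}\sum_az^{(q)}_a\varrho^{q-1-a}\leq\varrho^{l-q}\pi_q.
\end{equation}
The inequality is Cauchy--Schwarz for the positive matrix $(I+c\Omega)^{-1}$, which commutes with the reversal of coordinates.

\emph{Step 2: the function $\Psi$.} With $q=\lceil x-s\rceil$ and $p=\lceil x-s'\rceil$, define
\[
\Psi_l(x)=\int_0^1\!\!\int_0^1\Big(\frac{t_l(q)t_l(p)}l-\frac{b_l(q,p)}{l+s'-s}\Big)ds\,ds',\qquad\Psi=\sum_{l\geq1}\Psi_l .
\]
Each $\Psi_l$ is continuous and $O(1/l)$. For $x\leq1$ the integrand vanishes outside $[0,x]^2$, and for $l\geq x$ it decays geometrically by \eqref{eq:tail}. So $\Psi$ is continuous and has the stated size.

If $x=N/L$, then $q=q_\nu$ for $\nu\leq Ls<\nu+1$, and likewise for $p$. Replacing $h=l+s'-s$ by $l+(\nu'-\nu)/L$ changes $1/h$ by at most $\min(1/h,2/(Lh^2))$. After integrating and summing over $l$, this gives $O(L^{-1}\log2L)$. Hence \eqref{eq:bloch} equals $L\Psi(N/L)+O(\log2L)$.

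\emph{Step 3: the limit $\varrho\to1$.} The functions $\Psi_l$ are also defined for $\varrho=1$, and they depend continuously on $\varrho\in(0,1]$. Put
\[
\mathcal I(c,\varrho)=\sum_{l\geq1}\int_0^\infty\Psi_l(x)\frac{dx}{x^2}.
\]
For $l<x$ we have $\Psi_l(x)\leq1/l$. For $l\geq x$, \eqref{eq:tail} gives $b_l(q,p)+b_l(p,q)\geq2t_l(q)t_l(p)$. Since $l+s'-s\leq l+1$, it follows that $\Psi_l(x)\leq\min(1,x^2)/l^2$ in this case. These upper bounds do not depend on $\varrho$, and the sum of their integrals against $dx/x^2$ is finite. By Fatou's lemma,
\begin{equation}\label{eq:fatou1}
\limsup_{\varrho\to1}\mathcal I(c,\varrho)\leq\mathcal I(c,1).
\end{equation}

\emph{Step 4: the limit $c\to0$.} Let $\varrho=1$, so that $z_a^{(q)}=c/(1+cq)$. The integrand of $\Psi_l$ is now $c^2\Theta/((1+cp)(1+cq))$, where
\[
\Theta=\frac{\min(l,p)\min(l,q)}l-\frac{\min(l,p)\min(l+q-p,q)}{l+u},\qquad u=s'-s.
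\]
Average $\Theta$ over the exchange of $s$ and $s'$. If $p=q$ or $l\geq\max(p,q)$, the average is
\[
\min(l,p)\min(l,q)\Big(\frac1l-\frac l{l^2-u^2}\Big)\leq0.
\]
Otherwise we may assume that $q=p+1$, $u>0$ and $l\leq p<x$, and the average is $lu(1-u)/(l^2-u^2)\leq1/l$. Thus $c^{-2}\Psi_l(x)\leq1/l$ for $l<x$, and $\Psi_l(x)\leq0$ for $l\geq x$. Fatou's lemma gives
\begin{equation}\label{eq:fatou2}
\limsup_{c\to0}\frac{\mathcal I(c,1)}{c^2}\leq\int_0^\infty\Psi^0(x)\frac{dx}{x^2},\qquad\Psi^0=\sum_{l\geq1}\int_0^1\!\!\int_0^1\Theta\,ds\,ds'.
\end{equation}

We claim that $\Psi^0(x)=x\sum_{k\geq1}\psi(k/x)$. The first term of $\Theta$ integrates to $\min(l,x)^2/l$. The numerator of the second counts the pairs $(a,a')$ in the definition of $b_l$. We regroup these pairs according to $k=l+a-a'$. This is allowed because $|k-l|<x$ and the terms tend to $0$ as $l\to\infty$. In the variables $\xi=a+s$ and $\xi'=a'+s'$, the terms with a given $k\geq1$ add up to
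\[
\int_{(x-k)_+}^x\int_0^{\min(k,x)}\frac{d\xi\,d\xi'}{k+\xi'-\xi}=\iint_{[0,\min(k,x)]^2}\frac{ds\,dt}{|x-k|+s+t}.
\]
The claim follows from \eqref{eq:psi}. By Lemma \ref{lem:psi} we have $\int_0^\infty\psi=0$, so that
\[
\int_0^X\Psi^0(x)\frac{dx}{x^2}=\sum_{k\geq1}\int_{k/X}^\infty\psi(\xi)\frac{d\xi}\xi=\int_0^\infty\lfloor X\xi\rfloor\psi(\xi)\frac{d\xi}\xi=-\int_0^\infty\{X\xi\}\psi(\xi)\frac{d\xi}\xi .
\]
As $X\to\infty$, the fractional part $\{X\xi\}$ tends weakly to $1/2$. By the same lemma, the integral in \eqref{eq:fatou2} equals $-\frac12(2-\pi^2/6)<0$. We fix $c$ with $\mathcal I(c,1)<0$ and then, by \eqref{eq:fatou1}, $\varrho<1$ with $\mathcal I(c,\varrho)<0$.
\end{proof}

Rotating $v$, or multiplying it by a constant, does not change $\CB(Y_v,Y_v)$. We may therefore assume that $W$ has mean $1$ and that $W(0)=1$.

\subsection{Localization}
In the rest of this section $n$ is large and $M=\lfloor n^{3/4}\rfloor$. For even admissible $w$, Proposition \ref{prop:exact}, Lemma \ref{lem:B}(ii), \eqref{eq:Ybounds} and $|\CV|\leq2M$ give
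\begin{equation}\label{eq:rough}
\delta_n(w\,d\mu)=\tfrac12\CB_M(\wt Y_w,\wt Y_w)+O(n^{3/4}).
\end{equation}
If $v$ is another admissible weight, then $K_wK_v=K_v$ and $Pv(1-K_v)=0$. Hence
\begin{equation}\label{eq:resolvent}
Y_w-Y_v=(PwP)^{-1}P(w-v)(1-K_v)=K_w\frac{w-v}w(1-K_v).
\end{equation}
For an arc $I$, let $\CB^I(A)$ be the integral \eqref{eq:Bint} with $B=A$ and with $\theta$ restricted to $I$. By the symmetry $(\theta,\phi)\mapsto(-\theta,-\phi)$, the main term of \eqref{eq:rough} is $\CB^{(0,\pi)}(\wt Y_w)$.

\begin{lem}\label{lem:local}
Let $w,v$ be admissible, with $w$ even, and suppose that $w=v$ on an arc $I\subseteq(0,\pi)$. Then $|\CB^I(\wt Y_w)-\CB^I(Y_v)|\leq Cn^{3/4}\log n$, with $C$ independent of $I$.
\end{lem}
\begin{proof}
From $|P(\theta,\phi)|^2=NF_N(\theta-\phi)$ we get $\|[P,1_I]\|^2\leq C\log n$. Now $K_w=(PwP+P^\perp)^{-1}Pw$ and $1_I$ commutes with $w$. So the commutators of $K_w$ and $Y_w$ with $1_I$ satisfy the same bound. Put $B=\wt Y_w-Y_v=(Y_w-Y_v)+Y_wJ$. Since $w-v$ vanishes on $I$ and $-I$ is disjoint from $I$, \eqref{eq:resolvent} yields
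\[
\|1_IB1_I\|^2\leq C\log n.
\]
Next, $B(\phi,\phi)=\int P(\phi,t)B(t,\phi)\,dt$. Splitting this integral and using \eqref{eq:Ybounds},
\[
|B(\phi,\phi)|\leq\sqrt N\,\|1_IB(\cdot,\phi)\|_2+C\sqrt n\,\|1_{\T\setminus I}P(\phi,\cdot)\|_2 .
\]
It follows that $\int_I|B(\phi,\phi)|^2d\phi\leq Cn\log n$.

We now apply \eqref{eq:ell}, recalling that all the kernels are $O(n)$. The region $\phi\notin I$ contributes $O(n^2M^{-2}\log n)$ to each of the two integrals. On $I\times I$, the first terms of \eqref{eq:Bint} differ by at most $Cn\|\ell_M\|_1\sqrt{n\log n}$, and the second terms by at most $Cn\|\ell_M\|_2\sqrt{\log n}$. All three errors are $O(n^{3/4}\log n)$.
\end{proof}

\subsection{Construction of the weight}
Let $\Phi(t)=e^{-t}\Psi(e^t)$. This function is continuous, $|\Phi(t)|\leq Ce^{-|t|/2}$, and $\int_\R\Phi<0$. Assume (c). Since $g$ is nondecreasing, the numbers $g_i=2^{-i}g(2^{i+1})$ are summable. For $0<\eta\leq1/8$ put
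\[
\varepsilon(t)=\frac1{(1+\eta|t|)^2}+\sum_{i\geq0}\frac{g_i}{(1+\eta|t-i\log2|)^2}.
\]
Then $\sum_j\varepsilon(\eta j)<\infty$, the function $\log\varepsilon$ is $2\eta$--Lipschitz, and $g(n)\leq2n\,\varepsilon(\log N)$. By the Lipschitz property,
\[
\frac1{\varepsilon(t)}\sum_{j\in\Z}\varepsilon(\eta j)\Phi(t-\eta j)=\sum_{j\in\Z}\Phi(t-\eta j)+O(1),
\]
uniformly in $t$ and $\eta$. As $\eta\to0$, the Riemann sums $\eta\sum_j\Phi(t-\eta j)$ tend to $\int\Phi<0$, uniformly in $t$. We can thus fix $\eta$ so that
\begin{equation}\label{eq:eta}
\sum_{j\in\Z}\varepsilon(\eta j)\Phi(t-\eta j)\leq-3\varepsilon(t)\qquad\text{for all }t\in\R.
\end{equation}

Let $L_j=\lceil e^{\eta j}\rceil$. If $j_0$ is large, we can place in $(0,\pi)$ adjacent arcs $I_j$, $j\geq j_0$, which accumulate only at $0$ and have normalized lengths $|I_j|=\lfloor L_j\varepsilon(\eta j)\rfloor/L_j$. Let $\theta_j$ be the left end of $I_j$. Define
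\[
w(\theta)=W\big(L_j(\theta-\theta_j)\big)\ \text{ on }I_j,\qquad w=1\ \text{ on the rest of }[0,\pi],
\]
and extend $w$ evenly. Each $I_j$ consists of whole periods, and $W(0)=1$. So $w$ is admissible and continuous except at $\theta=0$, that is, except at $x=1$.

Given $n$, let $w'$ be obtained from $w$ by putting $w'=1$ on the arcs $\pm I_j$ with $L_j>n^4$. Since $W$ has mean $1$, the function $w-w'$ has a periodic primitive of size $O(n^{-4})$, and its $k$--th Fourier coefficient is $O(|k|n^{-4})$. By the first formula in \eqref{eq:resolvent}, the columns of $Y_w-Y_{w'}$ with index at most $n^2$ in modulus have total Hilbert--Schmidt norm $O(1)$. The other columns have weight at most $1/n$ in $\|\cdot\|_*^2$. Hence $\|Y_w-Y_{w'}\|_*\leq C$ by \eqref{eq:Ybounds}. By Lemma \ref{lem:B}(i), we may then replace $w$ by $w'$ on the right side of \eqref{eq:rough}.

Split $(0,\pi)$ into the $O(\log n)$ arcs $I_j$ with $L_j\leq n^4$ and two arcs where $w'=1$. On each of them apply Lemma \ref{lem:local}, with $v=W(L_j(\theta-\theta_j))$ or $v=1$ respectively. In the second case $Y_v=0$. In the first, periodicity gives $\CB^{I_j}(Y_v)=|I_j|\,\CB_M(Y_v,Y_v)$. With $t=\log N$, Lemma \ref{lem:B}(ii) and Proposition \ref{prop:periodic} now give
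\[
\delta_n(w\,d\mu)=N\sum_{j\geq j_0,\ L_j\leq n^4}|I_j|\,\Phi(t-\log L_j)+O(n^{3/4}\log^2n).
\]
The $j$--th term is $O(\varepsilon(t)e^{-|t-\eta j|/4})$. Moreover $|I_j|/\varepsilon(\eta j)\to1$ and $\log L_j-\eta j\to0$ as $j\to\infty$. So this sum differs from the one in \eqref{eq:eta} by $o(\varepsilon(t))$. Since $\varepsilon(t)\geq(1+t)^{-2}$, the last error term is $o(N\varepsilon(t))$. For all large $n$ we conclude that
\[
\delta_n(w\,d\mu)\leq-2N\varepsilon(\log N)\leq-g(n),
\]
which is (b).\qed

\section{Proof of Theorem \ref{th:cont}}
Let $w=e^f$, normalized to have mean $1$, with Fourier coefficients $\widehat w_k$ on $\T$. Put
\[
Q_n=\sum_{k\geq1}\min(k,n)\,\widehat w_k^2,\qquad Q_n^*=\sum_{k\geq1}\min\Big(k,\frac{n^2}k\Big)\widehat w_k^2\leq Q_n .
\]
From $Y=(PwP)^{-1}PwP^\perp$ we get $\|Y\|^2\asymp Q_n$ and $\|Y\|_*^2\asymp Q_n^*$. By Lemma \ref{lem:verb}, $n\Lambda\leq CQ_n^*$.

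We start by linearizing $Y$. Given $0<\eta<1/2$, choose $d$ so large that
\[
u=w\cdot\big(F_d*w^{-1}\big)-1
\]
satisfies $\|u\|_\infty\leq\eta$, and put $X=PuP^\perp$. We have $Pw(P^\perp-Y)=0$, and $F_d*w^{-1}$ has degree less than $d$. So the rows $|i|<n-d$ of $Z=-P(1+u)(P^\perp-Y)$ vanish. In other words,
\begin{equation}\label{eq:linear}
Y=X-PuY+Z,\qquad\text{$Z$ has at most $2d$ nonzero rows},\qquad\|Z\|\leq C\sqrt d.
\end{equation}
All these operators are off--diagonal and commute with $J$. Below, $C$ does not depend on $\eta$ or $d$, while $C_\eta$ may depend on both.

Recall that the squared $H^{1/2}$ seminorm $\sum|k||\widehat h_k|^2$ is a constant multiple of
\[
\iint\frac{|h(\theta)-h(\phi)|^2}{|e^{\ii\theta}-e^{\ii\phi}|^2}\,d\theta\,d\phi.
\]
Hence $H^{1/2}\cap L^\infty$ is a Banach algebra, and $f$, $w$, $1/w$ belong to $H^{1/2}$ simultaneously.

\subsection{The case $\sum kf_k^2<\infty$}
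Take $M=\lfloor n/2\rfloor$. Here $\|Y\|\leq C$, and $u\to0$ in $H^{1/2}\cap L^\infty$ as $d\to\infty$. We may thus assume that $\|X\|\leq\eta$ for all $n$, so that $\|Y-Z\|\leq C\eta$. By Lemma \ref{lem:B}(i),(iii) and Proposition \ref{prop:exact},
\[
|\CB_M(\wt Y,\wt Y)|+|\Tr(Y_eH)|\leq C\eta+C_\eta n^{-1/2}.
\]
As $\eta$ is arbitrary, both terms tend to $0$. By Lemma \ref{lem:verb}, $\sum k\beta_k<\infty$. Hence $M\Lambda\to0$ and $\liminf\CV\geq0$.

It remains to find the limit of $\tau(T_m)=\frac12\Tr(\wt YT_m)$ for fixed $m$. For the measure $e^{tf}d\mu$, the derivative of $\mathbb E\sum T_m(x_i)$ with respect to $t$ is
\[
\operatorname{Cov}\Big(\sum T_m(x_i),\sum f(x_i)\Big)=\sum_{i<n\leq j\leq i+m}\langle T_mp_i,p_j\rangle\langle fp_i,p_j\rangle,
\]
with the inner product and the orthonormal polynomials of that measure. In the Szeg\H{o} class the recurrence coefficients converge to those of $\mu$, and so $\langle hp_i,p_{i+k}\rangle\to\int hT_k\,d\mu$ as $i\to\infty$ for continuous $h$ \cite[Sec.~4.2]{Ne}. The covariance therefore tends boundedly to $m\cdot\frac12\cdot\frac{f_m}2$. Integrating over $t\in[0,1]$, we get $\tau(T_m)\to mf_m/4$. Fatou's lemma in \eqref{eq:exact} now gives
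\[
\liminf_{n\to\infty}\delta_n\geq\sum_{m\geq1}\frac2m\Big(\frac{mf_m}4\Big)^2=\frac18\sum_{m\geq1}mf_m^2 .
\]

\subsection{The case $\sum kf_k^2=\infty$}
Now $Q_n\to\infty$, and we must show that $\delta_n$ is not bounded above.

\begin{lem}\label{lem:second}
For all $n$ large enough in terms of $\eta$ and $d$,
\[
\delta_n\geq\frac N2\sum_{k\geq1}\psi(k/N)\,\widehat u_k^2-C\sqrt\eta\,Q_n^*-C_\eta\sqrt{Q_n}.
\]
\end{lem}
\begin{proof}
Take $M=\lfloor\eta n\rfloor$ in \eqref{eq:exact}, and call a quantity \emph{negligible} if it is bounded by $C\sqrt\eta\,Q_n^*+C_\eta\sqrt{Q_n}$. The term $\Tr(Y_eH)$ is negligible by Proposition \ref{prop:exact}. So is the negative part of $\CV$, since $M\Lambda\leq C\eta Q_n^*$. By \eqref{eq:linear}, $\|Y-X\|_*\leq\eta\|Y\|_*+C_\eta$. Lemma \ref{lem:B}(i) then lets us replace $Y$ by $X$ in the two quadratic terms, with a negligible error.

Next we replace $\wt X$ by $X$. For $m<M$ we have $\Tr(XT_m)=m\widehat u_m$, while $\Tr(XJT_m)$ is a sum of $m$ coefficients $\widehat u_k$ with distinct indices in $[n,3n]$. Therefore
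\[
\sum_{1\leq m<M}\frac{|\Tr(XJT_m)|^2}m\leq M\sum_{k=n}^{3n}\widehat u_k^2\leq C\eta\|X\|_*^2 .
\]
So the first sum of \eqref{eq:exact} equals $\frac12\sum\chi_mm\widehat u_m^2$ up to a negligible error. For the second term, write $X=Pu-PuP$ and use $|P(\theta,\phi)|\leq Cn/(1+n|\theta-\phi|)$, with distances measured on $\T$. This gives $|X(\theta,\phi)|\leq b(\theta-\phi)$, where
\[
b(t)=\frac{Cn\log(2+n|t|)}{1+n|t|},\qquad\|b\|_2\leq C\sqrt n.
\]
The kernel of $XJ$ is then bounded by $b(\theta+\phi)$. For off--diagonal $A$, the function $A(\theta,\theta)$ has $L^2$ norm at most $\sqrt N\|A\|$. Also, $(\theta,\phi)\mapsto(\theta-\phi,\theta+\phi)$ preserves the measure of $\T^2$. By \eqref{eq:Bint}, Cauchy--Schwarz and \eqref{eq:ell},
\[
|\CB_M(A,XJ)|\leq\big(\sqrt N\|\ell_M\|_1+\|\ell_M\|_2\big)\|b\|_2\,\|A\|\leq C_\eta\|A\|.
\]
Taking $A=2X+XJ$, we see that $\CB_M(\wt X,\wt X)-\CB_M(X,X)$ is negligible.

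Up to negligible terms, we have shown that $2\delta_n\geq\sum\chi_mm\widehat u_m^2+\CB_M(X,X)$. For $A=B=X$ every product $A_{ij}B_{i'j'}$ in \eqref{eq:Bsum} equals $\widehat u_{j-i}^2\geq0$, so this expression is at least $\CB(X,X)$. By \eqref{eq:hilbert},
\begin{equation}\label{eq:BXX}
\CB(X,X)=\sum_{k\geq1}\Big(\frac{\min(k,N)^2}k-\sum_{0\leq a,b<\min(k,N)}\frac1{|N-k|+1+a+b}\Big)\widehat u_k^2 .
\end{equation}
By convexity, each term of the inner sum is at most the integral of $1/(|N-k|+s+t)$ over $[a,a+1]\times[b,b+1]$. Hence the bracket is at least $N\psi(k/N)$.
\end{proof}

Multiply the inequality of Lemma \ref{lem:second} by $n_0/N^2$ and sum over $n\geq n_0$, where $n_0$ is large. These weights add up to at most $1$. Summing term by term in $k$, and using $Q_n\leq(n/n_0)Q_{n_0}$, we get
\[
\sum_{n\geq n_0}\frac{n_0}{N^2}\,Q_n^*\leq CQ_{n_0},\qquad\sum_{n\geq n_0}\frac{n_0}{N^2}\sqrt{Q_n}\leq C\sqrt{Q_{n_0}}.
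\]
By Lemma \ref{lem:psi}, the main terms add up to at least a positive absolute multiple of $\sum_k\min(k,n_0)\widehat u_k^2$. This sum is comparable to $\|X\|^2$ for $n=n_0$, and $\|X\|\geq\frac12\|Y\|-C_\eta$ by \eqref{eq:linear}. So there is $c>0$, independent of $\eta$, such that
\[
\sup_{n\geq n_0}\max(\delta_n,0)\geq(c-C\sqrt\eta)\,Q_{n_0}-C_\eta\sqrt{Q_{n_0}}.
\]
Fix $\eta$ with $C\sqrt\eta<c$ and let $n_0\to\infty$. The right side tends to infinity, and Theorem \ref{th:cont} is proved.\qed

\begin{rem}\label{rem:liminf}
A positive continuous density can have $\liminf\delta_n=-\infty$. Let $n_j=2^{2^j}$ and $w=1+u$, where $u=\eta\sum_jj^{-2}T_{2n_j-1}$. Then \eqref{eq:linear} holds with $Z=0$. By \eqref{eq:rough}, Lemma \ref{lem:local} with $v=w$, and Lemma \ref{lem:B},
\[
\delta_n=\tfrac12\CB(X,X)+O(\eta\|X\|_*^2)+O(n^{3/4}\log n).
\]
For $n=n_j$, formula \eqref{eq:BXX} turns this into $\frac12N\widehat u_N^2\big(\psi(1)+O(\eta)+o(1)\big)$. Since $\psi(1)=1-2\log2<0$, it tends to $-\infty$ if $\eta$ is small.
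\end{rem}

\section{Proof of Corollary \ref{cor:geg}}
Put $A=\lambda+1/2$. Selberg's integral \cite[Ch.~17]{Me} states that the integral of $\prod_{i<j}|x_i-x_j|^{2s}\prod_i(1-x_i^2)^{A-1}$ over $[-1,1]^n$ equals
\[
2^{sn(n-1)+n(2A-1)}\prod_{j=0}^{n-1}\frac{\Gamma(A+js)^2\,\Gamma(1+(j+1)s)}{\Gamma(2A+(n+j-1)s)\,\Gamma(1+s)}.
\]
The energy $\E(\sigma_\lambda,n)$ is minus its logarithmic derivative at $s=1$. Up to terms independent of $A$, this is
\[
\sum_{j=n-1}^{2n-2}j\,\frac{\Gamma'}\Gamma(2A+j)-2\sum_{j=1}^{n-1}j\,\frac{\Gamma'}\Gamma(A+j).
\]
Insert the expansion
\[
\frac{\Gamma'}\Gamma(j+b)=\log j+\frac{b-1/2}j-\frac{b^2-b+1/6}{2j^2}+O(j^{-3}).
\]
The terms $2An$ cancel, and the part depending on $A$ is $(A^2-A)\log n+O(1)$. Subtracting its value for $A=1/2$ gives $\delta_n(\sigma_\lambda)=\lambda^2\log n+O(1)$.

The other two claims follow from Theorem \ref{th:sharp}. For $a>1$ take a nondecreasing $g$ equal to $2n/(\log n)^a$ for large $n$, and for $a=1$ take one equal to $n/(2\log n)$ for large $n$.\qed

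\appendix
\section{Auxiliary results}

\begin{lem}\label{lem:psi}
The function \eqref{eq:psi} satisfies $|\psi(\xi)|\leq C\min(\xi,\xi^{-3})$ and
\[
\int_0^\infty\psi(\xi)\,d\xi=0,\qquad\int_0^\infty\psi(\xi)\frac{d\xi}\xi=2-\frac{\pi^2}6 .
\]
Moreover, there is an absolute $c>0$ such that, for all large $n_0$ and all $k\geq1$,
\[
\sum_{n\geq n_0}\frac1{2n-1}\,\psi\Big(\frac k{2n-1}\Big)\geq c\min\Big(1,\frac k{n_0}\Big).
\]
\end{lem}
\begin{proof}
The double integral in \eqref{eq:psi} is a second difference of $t\log t$. Expanding it,
\[
\psi(\xi)=\xi-\sum_{j\geq1}\frac{\xi^{2j}}{j(2j-1)}\quad(\xi\leq1),\qquad\psi(\xi)=-\sum_{j\geq2}\frac{\xi^{1-2j}}{j(2j-1)}\quad(\xi\geq1).
\]
This gives the bound. Integrating term by term,
\begin{align*}
\int_0^\infty\psi(\xi)\,d\xi&=\frac12-2\sum_{i\geq2}\frac1{(i-1)i(i+1)}=0,\\
\int_0^\infty\psi(\xi)\frac{d\xi}\xi&=2-2\sum_{j\geq1}\Big(\frac1{(2j-1)^2}-\frac1{(2j)^2}\Big)=2-\frac{\pi^2}6.
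\end{align*}
The function $\psi(\xi)/\xi$ decreases from $1$ on $(0,1]$ and is negative on $[1,\infty)$. So $\int_0^\Xi\psi(\xi)\,d\xi/\xi$ first increases with $\Xi$ and then decreases to a positive limit. It is therefore at least a positive multiple of $\min(1,\Xi)$.

Take $\Xi=k/(2n_0-1)$. The sum in the statement differs from $\frac12\int_0^\Xi\psi(\xi)\,d\xi/\xi$ by at most the total variation of $t\mapsto\psi(k/t)/t$ on $[2n_0-1,\infty)$. This is $1/k$ times the variation of $\xi\psi(\xi)$ on $(0,\Xi]$. It is thus at most $C\min(1,\Xi^2)/k\leq C\min(1,\Xi)/n_0$, which is absorbed for large $n_0$.
\end{proof}

The last lemma is a finite form of a familiar step in the proof of the strong Szeg\H{o} theorem, compare \cite[Ch.~6]{Si}.

\begin{lem}\label{lem:verb}
Let $d\sigma=w\,d\mu$ be a probability measure with $w$ admissible. Then $\sum_{k\leq p}k\beta_k\leq C\sum_{k<2p}k\,\widehat w_k^2$ for all $p\geq1$.
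\end{lem}
\begin{proof}
By (F1), $\sum_{k\leq p}k\beta_k\leq\log(\CD_p^2/\CD_{2p})$. Write the Toeplitz matrix of size $2p$ as $\big(\begin{smallmatrix}G&G'\\G'^*&G\end{smallmatrix}\big)$ and put $U=G^{-1/2}G'G^{-1/2}$. Then $\CD_{2p}/\CD_p^2=\det(I-U^*U)$. The matrix $\big(\begin{smallmatrix}I&U\\U^*&I\end{smallmatrix}\big)$ is bounded below by $\inf w/\sup w$, so $\|U\|_\op\leq1-\inf w/\sup w$. Hence
\[
-\log\det(I-U^*U)\leq C\|U\|^2\leq C\|G'\|^2\leq C\sum_{k<2p}k\,\widehat w_k^2.\qedhere
\]
\end{proof}

\end{document}
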